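# Minimal Element Theorems with Set Relations: Minimality in Both Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a separated uniform space and $Y$ a separated topological vector space ordered by a convex cone $K$. We give conditions under which a subset of $X\times 2^Y$ whose decreasing sequences have lower bounds contains an element that is minimal in the set component as well as in $X$. For metrizable $Y$, this holds for the lower and the upper set relation in two cases: $K$ is any finite-dimensional convex cone and the sets are nonempty and compact, or $K$ is closed, admits no strictly decreasing $\omega_1$-sequence of points, and the sets are nonempty and sequentially cone-compact. The condition on $\omega_1$-sequences is necessary. For the lower relation, compact sets and closed cones with a strictly positive continuous functional, we also characterize the admissible spaces $Y$. No common lower bound for the sets is required, and a strictly monotone scalarization need not exist.

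*Key words and phrases.* Set relations, minimal element theorem, cone compactness, Ekeland's principle.

## 1. Introduction

Minimal element theorems are the order-theoretic form of Ekeland's variational principle. Hamel and Löhne [6, Theorems 5.1 and 5.2] proved two of them for subsets $\mathcal A$ of $X\times 2^Y$, one for the lower and one for the upper set relation. They assume boundedness conditions (M1), (M2) and a condition (M3), which says that decreasing sequences have lower bounds. They obtain $(\bar x,\bar V)\in\mathcal A$ such that every $(\hat x,\hat V)\in\mathcal A$ below it satisfies $\hat x=\bar x$. If the sets are compact and $K\setminus\{0\}$ lies in the interior of a proper closed convex cone, they obtain in addition
$$\hat V\cap\bar V\neq\emptyset. \tag{1}$$

For singletons, (1) is minimality. For sets it is much weaker. For example, order $\mathbb R^2$ by $\mathbb R^2_+$ and consider the segments $V_t=\{(s,-s):0\le s\le t\}$, $t\in[0,1]$. Any two of them meet, but only $V_1$ is minimal for the lower relation.

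Later work, such as that of Qiu [14] and of Hamel and Zălinescu [7], allows more general perturbations and weaker assumptions. The closest to our subject is [7]. Its prototype result, Theorem 3.7, gives $\hat x=\bar x$. The set component is treated there through an auxiliary order depending on a positive functional $z^*$, an idea going back to [5]. Minimality for that order gives $\inf z^*(\hat V)=\inf z^*(\bar V)$, which again does not make the two sets equivalent.

We keep (M3) as the only completeness assumption and prove minimality for the original order:
$$\hat x=\bar x\quad\text{and}\quad \hat V+K=\bar V+K, \tag{2}$$
with $-K$ in place of $K$ for the upper relation. The sets are assumed nonempty, and no other part of (M1), (M2) is imposed.

First, let $Y$ be metrizable and $K$ closed. Then (2) can always be achieved for sequentially cone-compact sets if and only if $Y$ contains no strictly decreasing $\omega_1$-sequence of points. In this setting, our assumptions on the cone and on the sets are weaker than those used for (1).

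Secondly, if $Y$ is metrizable and the sets are compact, (2) can be achieved for every finite-dimensional convex cone, closed or not. In contrast, every infinite-dimensional Banach space carries a nonclosed cone for which this fails under all the assumptions of [6].

Finally, for the lower relation, compact sets and the closed cones admitted in (1), we determine exactly which spaces $Y$ allow (2). The corresponding statement for the upper relation is false, and we have no characterization of the spaces in that case. For sets without any compactness or closedness property we do not strengthen [6].

The passage from a countability condition on chains to minimal elements is known from Gajek and Zagrodny [4] and Turinici [15]. Our contribution is to prove that condition for families of sets. This is elementary if $Y$ is separable and metrizable and the sets $V\pm K$ are closed (Remark 3.3), so the work lies in nonseparable spaces and nonclosed cones. Example 4.6 shows that the results cannot in general be obtained by inserting a strictly monotone scalarization into the Brézis–Browder principle.

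Sections 2 and 3 fix the notation and collect the tools. Section 4 contains three theorems on chains of sets, which take the place of scalarization. The minimal element theorems and their sharpness are proved in Section 5, and Section 6 derives a variational principle.

## 2. Ordering Relations and Compactness in $2^Y$

Throughout, $Y$ is a real separated topological vector space with topological dual $Y^*$, and $K\subseteq Y$ is a convex cone containing $0$. We write $y_1\le_K y_2$ if $y_2-y_1\in K$. The following relations are those of [12] and [6].

**Definition 2.1.** For $V_1,V_2\subseteq Y$ put
$$V_1\preccurlyeq^l V_2\iff V_2\subseteq V_1+K,\qquad V_1\preccurlyeq^u V_2\iff V_1\subseteq V_2-K .$$

Thus $V+K$ grows along a $\preccurlyeq^l$-decreasing family, while $V-K$ shrinks along a $\preccurlyeq^u$-decreasing one.

An element $p$ of a quasi-ordered set $(P,\le)$ is *minimal* if $p'\le p$ implies $p\le p'$. The sets of $\le_K$-minimal and $\le_K$-maximal points of $V$ are denoted by $\operatorname{Min}V$ and $\operatorname{Max}V$.

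An *$\omega_1$-sequence* is a family indexed by the countable ordinals. We often use that every countable set of countable ordinals is bounded in $\omega_1$. An $\omega_1$-sequence of sets is *monotone* if it is increasing or decreasing under inclusion.

**Definition 2.2.** An $\omega_1$-sequence $(p_\alpha)$ in $(P,\le)$ is *strictly decreasing* if $p_\beta\le p_\alpha$ and $p_\alpha\not\le p_\beta$ whenever $\alpha<\beta$. We call $P$ *short* if it contains no such sequence. The cone $K$ is *short* if $(Y,\le_K)$ is short.

This is a version for quasi-orders of the countable orderability of [4]. In a short set, the terms of a decreasing $\omega_1$-sequence are eventually equivalent, since otherwise recursion would give a strictly decreasing subsequence of length $\omega_1$. If $K$ is short, so is $-K$.

The cone assumption under which (1) is proved in [6] reads as follows.

**(C⁺)** $K\ne\{0\}$, and $K\setminus\{0\}\subseteq\operatorname{int}C$ for some closed convex cone $C\neq Y$.

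Separating $0$ from $\operatorname{int}C$, we see that a cone $K\neq\{0\}$ satisfies (C⁺) if and only if some $f\in Y^*$ is strictly positive on $K\setminus\{0\}$. In that case $K$ is pointed and $K\setminus-\operatorname{cl}K=K\setminus\{0\}$.

**Lemma 2.3.** *The cone $K$ is short if it satisfies (C⁺). It is also short if $Y$ is metrizable and every $\le_K$-decreasing sequence with a lower bound is Cauchy.*

*Proof.* Let $(y_\alpha)$ be a strictly decreasing $\omega_1$-sequence. In the first case, the intervals $(f(y_{\alpha+1}),f(y_\alpha))$ are nonempty and pairwise disjoint, which is impossible.

In the second case, let $d$ be a compatible translation invariant metric. There are $\varepsilon>0$ and $\alpha_1<\alpha_2<\cdots$ with $d(y_{\alpha_n},y_{\alpha_n+1})\ge\varepsilon$ for all $n$. The sequence $y_{\alpha_1},y_{\alpha_1+1},y_{\alpha_2},y_{\alpha_2+1},\dots$ decreases and has a lower bound, but it is not Cauchy. □

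For uncountable $\Gamma$, the positive cones of $c_0(\Gamma)$ and $\ell^p(\Gamma)$, $1<p<\infty$, are therefore short, although they violate (C⁺). The positive cone of $\ell^\infty(\omega_1)$ is not short, as the functions $-\mathbf 1_{[0,\alpha)}$ show.

If $Y$ is metrizable, we fix a compatible translation invariant metric $d$ and put
$$\rho(a,y):=\operatorname{dist}(y,a+K),\qquad B(a,\varepsilon):=\{y:\rho(a,y)<\varepsilon\}=\{y:d(a,y)<\varepsilon\}+K.$$
The function $\rho$ satisfies the triangle inequality and $\rho\le d$. If $K$ is closed, then $\rho(a,y)=0$ if and only if $a\le_K y$.

**Definition 2.4** (see [13], [2]). A set $V\subseteq Y$ is *$K$-compact* if every cover of $V$ by sets $U_i+K$ with $U_i$ open has a finite subcover. It is *$K$-bounded* if for every neighborhood $U$ of $0$ there is $s>0$ with $V\subseteq sU+K$. For metrizable $Y$, it is *sequentially $K$-compact* if every sequence in $V$ has a subsequence $(y_j)$ such that $\rho(a,y_j)\to0$ for some $a\in V$.

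Compact sets are $K$-compact, and $K$-compact sets are $K$-bounded.

**Lemma 2.5.** *Let $Y$ be metrizable and $K$ closed. Every $K$-compact set is sequentially $K$-compact. If $V$ is sequentially $K$-compact, then $V+K$ is sequentially $K$-compact and closed.*

*Proof.* Suppose that a sequence $(y_n)$ in $V$ has no subsequence as in Definition 2.4. Then each $a\in V$ has a ball $B(a,\varepsilon_a)$ containing $y_n$ for only finitely many $n$. These balls cover $V$ without a finite subcover.

Now let $V$ be sequentially $K$-compact and $y_n\in v_n+K$ with $v_n\in V$. Since $\rho(a,y_n)\le\rho(a,v_n)$, there is $a\in V$ with $\rho(a,y_n)\to0$ along a subsequence. If moreover $y_n\to y$, then $\rho(a,y)=0$, so $y\in V+K$. □

**Lemma 2.6.** *Let $V$ be $K$-bounded and $H\subseteq Y$ convex. If some $y$ belongs to $V+nH+K$ for all $n\ge1$, then $0\in\operatorname{cl}(H+K)$. This applies in particular if $\emptyset\neq V\subseteq V+H+K$.*

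*Proof.* Let $U$ be a balanced neighborhood of $0$, and choose $s>0$ with $V-y\subseteq sU+K$. For $n\ge s$ we get $0\in(s/n)U+H+K\subseteq U+H+K$. The last assertion follows by iterating the inclusion. □

## 3. Basic Tools

### 3.1. An Ordering Principle

The following extension of the Brézis–Browder principle [1] is known in substance; compare [4], [15].

**Theorem 3.1.** *Let $(W,\preceq)$ be a quasi-ordered set in which every decreasing sequence has a lower bound. Let $(P,\le)$ be short and $\phi:W\to P$ order preserving. Then for each $w_0\in W$ there is $\bar w\preceq w_0$ such that $\hat w\preceq\bar w$ implies $\phi(\bar w)\le\phi(\hat w)$.*

*Proof.* Otherwise each $w\preceq w_0$ has some $w'\preceq w$ with $\phi(w)\not\le\phi(w')$. Put $w_{\alpha+1}:=w_\alpha'$. At a countable limit ordinal, take a lower bound of a cofinal sequence of the preceding terms. Then $(\phi(w_\alpha))_{\alpha<\omega_1}$ is strictly decreasing, a contradiction. □

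### 3.2. Monotone Families of Sets

**Lemma 3.2.** *Let $Z$ be a topological space.*

(a) *If $Z$ is second countable, every monotone $\omega_1$-sequence of open sets, or of closed sets, is eventually constant.*

(b) *If $Z$ is metrizable, every monotone $\omega_1$-sequence of compact sets is eventually constant.*

(c) *Let $Z$ be second countable, $\mathcal C$ a family of closed sets, and $(V_\alpha)$ an $\omega_1$-sequence of compact sets. If the families $\mathcal C_\alpha:=\{C\in\mathcal C:C\cap V_\alpha=\emptyset\}$ form a monotone sequence, they are eventually constant.*

*Proof.* (a) An open set is determined by the members of a countable base that it contains. A monotone $\omega_1$-sequence of subsets of a countable set is eventually constant. For closed sets, take complements.

(b) Every sequence in the union lies in one member. So the union is a compact metrizable space, and (a) applies.

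(c) Let $\mathcal U$ be a countable base that contains $\emptyset$ and is closed under finite unions. The sets $[U]:=\{C\in\mathcal C:C\cap U=\emptyset\}$, $U\in\mathcal U$, form a countable base of a topology on $\mathcal C$. By compactness, $\mathcal C_\alpha=\bigcup\{[U]:V_\alpha\subseteq U\in\mathcal U\}$. Hence $\mathcal C_\alpha$ is open, and (a) applies. □

*Remark 3.3.* Let $Y$ be separable and metrizable. By (a), every closed cone in $Y$ is short. Likewise, the sets $V$ with $V+K$ closed form a short family for $\preccurlyeq^l$, and those with $V-K$ closed form a short family for $\preccurlyeq^u$.

### 3.3. Uniform Spaces

Following [3] and [6, Section 4.2], we describe a separated uniform space $X$ by a family of quasi-metrics $q_\lambda:X\times X\to[0,\infty)$, increasing along a directed set $\Lambda$. These functions are symmetric and vanish on the diagonal. For each $\lambda$ there is $\mu$ such that
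$$q_\lambda(x,x'')\le q_\mu(x,x')+q_\mu(x',x'')\qquad\text{for all }x,x',x''\in X. \tag{3}$$
If $q_\lambda(x,x')=0$ for all $\lambda$, then $x=x'$. Convergence and Cauchy sequences refer to this family.

## 4. Chains in $2^Y$

We start with a structural property of sequentially $K$-compact sets. The proof adapts the classical argument that countably compact quasi-metric spaces are compact; compare [11] for this circle of ideas.

**Lemma 4.1.** *Let $Y$ be metrizable, $K$ closed and short, and $V$ sequentially $K$-compact. Then $V$ is $K$-compact, and $V\subseteq\operatorname{cl}(Q+K)$ for some countable set $Q\subseteq V$.*

*Proof.* Let $(y_n)$ be a decreasing sequence in $V$, and let $\rho(a,y_{n_j})\to0$ with $a\in V$. For $n_j\ge n$ we have $\rho(a,y_n)\le\rho(a,y_{n_j})$, so $a$ is a lower bound of the sequence. Theorem 3.1, applied to the identity on $V$, gives $V\subseteq M+K$ with $M:=\operatorname{Min}V$.

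We claim that for $m\in M$ and $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ such that
$$a\in V,\ \rho(a,m)<\delta\quad\Longrightarrow\quad\rho(m,a)<\varepsilon. \tag{4}$$
Otherwise there are $a_n\in V$ with $\rho(a_n,m)\to0$ and $\rho(m,a_n)\ge\varepsilon$. Passing to a subsequence, we have $\rho(a,a_n)\to0$ for some $a\in V$. Then $\rho(a,m)=0$, and the minimality of $m$ gives $\rho(m,a)=0$. Hence $\rho(m,a_n)\to0$, a contradiction.

Next we show that $M$ is separable for the pseudometric $\sigma(a,b):=\max\{\rho(a,b),\rho(b,a)\}$. If not, there are $\varepsilon>0$ and an uncountable subset of $M$ whose points have mutual $\sigma$-distances at least $2\varepsilon$. Infinitely many of these points satisfy (4) with the same $\delta$. By sequential $K$-compactness, there are $a\in V$ and two of them, $m\neq m'$, with $\rho(a,m)<\delta$ and $\rho(a,m')<\delta$. Then (4) gives $\sigma(m,m')\le\sigma(m,a)+\sigma(a,m')<2\varepsilon$, a contradiction.

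Let $Q$ be countable and $\sigma$-dense in $M$. Then $M\subseteq\operatorname{cl}(Q+K)$, and therefore $V\subseteq\operatorname{cl}(Q+K)$.

Finally, consider a cover of $V$ by sets $U_i+K$ with $U_i$ open. Each of them contains a ball $B(a,\varepsilon)$ around each of its points $a$, so it is $\sigma$-open. Since $(M,\sigma)$ is Lindelöf, countably many of them, $G_1,G_2,\dots$, cover $M$ and hence $V$. If there were no finite subcover, we could choose $y_n\in V\setminus(G_1\cup\dots\cup G_n)$. Take $a\in V$ with $\rho(a,y_{n_j})\to0$, and $i$ with $a\in G_i$. Then $y_{n_j}\in G_i$ for all large $j$, a contradiction. □

*Remark 4.2.* Durea and Florea [2] showed that separable sequentially $K$-compact sets in normed spaces are $K$-compact. They asked whether separability is needed; see also [8, Remark 3.3]. For a closed cone in a metrizable space, the two notions coincide exactly when $K$ is short. One direction is Lemma 4.1. For the other, a strictly decreasing $\omega_1$-sequence $(y_\alpha)$ forms a sequentially $K$-compact set, because it contains a lower bound of each of its countable subsets. Its cover by the open sets $G_\alpha=Y\setminus(y_{\alpha+1}-K)=G_\alpha+K$ has no finite subcover.

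In the second part of the next proof, the choice of a minimal closed set is the device of the topological Rudin lemma of Heckmann and Keimel [9]. For its use in first countable spaces, compare [16].

**Theorem 4.3.** *Let $Y$ be metrizable and $K$ closed and short. Let $(V_\alpha)$ be an $\omega_1$-sequence of nonempty sequentially $K$-compact sets. If $(V_\alpha+K)$ is monotone, it is eventually constant.*

*Proof.* By Lemmas 2.5 and 4.1, the sets $F_\alpha:=V_\alpha+K$ are closed, sequentially $K$-compact and $K$-compact.

*The increasing case.* Every sequence in $F:=\bigcup_\alpha F_\alpha$ lies in one $F_\alpha$, so $F$ is sequentially $K$-compact. Lemma 4.1 gives a countable $Q\subseteq F$ with $F\subseteq\operatorname{cl}(Q+K)$. For some $\alpha$ we have $Q\subseteq F_\alpha$, and then $F=F_\alpha$.

*The decreasing case.* The set $D:=\bigcap_\alpha F_\alpha$ is closed and satisfies $D+K=D$. Suppose that $F_\alpha\ne D$ for all $\alpha$. Put
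$$A_n:=\{y:\operatorname{dist}(y,D)\ge1/n\},$$
with $A_n=Y$ if $D$ is empty. These sets are closed, and $A_n-K=A_n$. Each $F_\alpha$ meets some $A_n$. Hence one fixed $A_n$ meets $F_\alpha$ for uncountably many $\alpha$, and so for all $\alpha$.

Let $\mathcal F$ be the family of closed sets $A\subseteq A_n$ that satisfy $A-K=A$ and meet every $F_\alpha$. The complement $G$ of such a set is open and satisfies $G+K=G$. Since each $F_\alpha$ is $K$-compact, the intersection of a nonempty chain in $\mathcal F$ belongs to $\mathcal F$. By Zorn's lemma, $\mathcal F$ has an inclusion-minimal member $A$.

Let $a\in A$. By minimality, for each $j\ge1$ the set $A\setminus B(a,1/j)$ misses some $F_{\alpha_j}$. With $\alpha(a):=\sup_j\alpha_j$ we obtain
$$\emptyset\ne A\cap F_\beta\subseteq\bigcap_jB(a,1/j)=a+K\qquad\text{for all }\beta\ge\alpha(a). \tag{5}$$
Thus every countable subset of $A$ has an upper bound in $A$. Since $-K$ is short, Theorem 3.1 yields a point $a\in\operatorname{Max}A$.

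For $\beta\ge\alpha(a)$ choose $b\in A\cap F_\beta$. By (5) we have $a\le_Kb$, hence $b\le_Ka$, and so $a\in F_\beta$. Therefore $a\in D$, which contradicts $a\in A_n$. □

If $K$ is not closed, the sets $V+K$ need not even be Borel sets. For finite-dimensional cones we handle this by descending through the dimensions of the faces.

**Theorem 4.4.** *Let $Y$ be metrizable and $K$ a convex cone with finite-dimensional span. Let $(V_\alpha)$ be an $\omega_1$-sequence of compact sets. If $(V_\alpha+K)$ is monotone, it is eventually constant.*

*Proof.* Put $E:=\operatorname{span}K$. The images of the $V_\alpha$ in the metrizable space $Y/E$ form a monotone sequence of compact sets. By Lemma 3.2(b), after discarding an initial segment we may assume that all $V_\alpha$ lie in $Z:=V_0+E$. This space is metrizable and $\sigma$-compact, hence second countable.

For $k\in K$ define
$$L(k):=\{y\in E:\ k\pm ty\in K\text{ for some }t>0\},\qquad N(k):=\operatorname{cl}(K\cap L(k)).$$
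By convexity, $L(k)$ is a linear subspace, and $N(k)$ is a closed convex cone in it. Moreover,
$$k\in L(k),\qquad L(k)+L(k')\subseteq L(k+k')\qquad(k,k'\in K). \tag{6}$$
Since $L(k)$ is finite-dimensional, $k$ is an interior point of the cone $K\cap L(k)$ relative to $L(k)$. The same then holds for every point of $k+N(k)$. Consequently,
$$h\in k+N(k)\quad\Longrightarrow\quad h\in K\ \text{ and }\ L(k)\subseteq L(h). \tag{7}$$

Put $K_j:=\{k\in K:\dim L(k)\ge j\}$. We show by downward induction on $j$ that $(V_\alpha+K_j)$ is eventually constant. For $j>\dim E$ these sets are empty, and the case $j=0$ is the theorem.

Suppose that $V_\alpha+K_{j+1}=S$ for all $\alpha\ge\alpha_0$, and consider only such indices. Call $(p,k)$ *admissible* if $p\in Y\setminus S$, $k\in K$ and $\dim L(k)=j$. For an admissible pair, define the closed set
$$C(p,k):=p-k-N(k).$$

We first claim that
$$V_\alpha+K_j=S\cup\{p:\ V_\alpha\cap C(p,k)\ne\emptyset\text{ for some admissible }(p,k)\}. \tag{8}$$
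Indeed, if $p=v+k\notin S$ with $v\in V_\alpha$ and $k\in K_j$, then $(p,k)$ is admissible and $v\in C(p,k)$. Conversely, $S\subseteq V_\alpha+K_j$, and $v\in C(p,k)$ implies $p-v\in K_j$ by (7).

We next claim that, for admissible $(p,k)$,
$$V_\alpha\subseteq V_\beta+K,\quad V_\alpha\cap C(p,k)\neq\emptyset\quad\Longrightarrow\quad V_\beta\cap C(p,k)\ne\emptyset. \tag{9}$$
Let $v\in V_\alpha\cap C(p,k)$, and write $v=v'+k'$ with $v'\in V_\beta$ and $k'\in K$. By (6) and (7), the point $p-v'=(p-v)+k'$ lies in $K$, and $L(p-v')$ contains both $L(k)$ and $k'$. Since $p\notin S=V_\beta+K_{j+1}$, we have $\dim L(p-v')\le j$. Hence $L(p-v')=L(k)$, and so $k'\in K\cap L(k)\subseteq N(k)$. This gives $v'=v-k'\in C(p,k)$ and proves (9).

By (9), Lemma 3.2(c) applies to the family of all sets $C(p,k)\cap Z$. So the collection of those that meet $V_\alpha$ is eventually independent of $\alpha$. By (8), the same is true of $V_\alpha+K_j$. □

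For increasing chains, metrizability can be replaced by the following condition.

**(S)** Every increasing $\omega_1$-sequence of compact subsets of $Y$ is eventually constant.

By Lemma 3.2(b), condition (S) holds whenever $Y$ admits a coarser metrizable topology, for instance a continuous norm.

**Theorem 4.5.** *Let $Y$ satisfy (S), and let $K$ be closed, pointed and short. Let $(V_\alpha)$ be an $\omega_1$-sequence of compact sets. If $(V_\alpha+K)$ is increasing, it is eventually constant.*

*Proof.* The compact sets $R_\beta:=\bigcap_{\gamma\ge\beta}V_\gamma$ increase. By (S), they are all contained in one of them, say $R_{\beta_0}$.

Fix $\alpha$ and $v\in V_\alpha$. The product $\prod_{\beta\ge\alpha}\big(V_\beta\cap(v-K)\big)$ has nonempty compact factors. On it, consider the closed conditions $y_\gamma\le_Ky_\beta$ for $\alpha\le\beta<\gamma$. Any finitely many of them can be satisfied: choose the coordinates involved in increasing order of their indices, using $V_\beta\subseteq V_\gamma+K$. By Tychonoff's theorem, some family $(y_\beta)_{\beta\ge\alpha}$ satisfies all of them.

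Since $K$ is short and pointed, $y_\beta$ is eventually equal to a fixed point $y$. Then $y\in R_{\beta_0}\subseteq V_{\beta_0}$ and $y\le_Kv$. Hence $V_\alpha\subseteq V_{\beta_0}+K$ for every $\alpha$. □

Call an extended real-valued function on a quasi-ordered set *strictly monotone* if it preserves the order and takes different values at comparable nonequivalent elements. Such a function forces shortness. The preceding theorems also cover situations in which none exists.

**Example 4.6.** Let $Z$ be the Banach space of bounded Borel functions on $(0,1]$ with the supremum norm, and $Z_0$ its closed subspace of left-continuous functions. In $Y=Z\times\mathbb R$ consider the closed convex cone
$$K:=\Big\{(y,r):\ y\ge0,\ \int_0^1y\le r,\ \operatorname{dist}(y,Z_0)\le r\Big\}.$$
If $(y,0)\in K$, then $y$ is nonnegative and left-continuous with integral zero, so $y=0$. Thus $K$ satisfies (C⁺).

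For $t\in(0,1]$ put $a_t:=(\mathbf 1_{(0,t]},t)$ and $b_t:=(\mathbf 1_{(0,t)},2)$. For $s<t$ we have $a_t-a_s\in K$ and $b_t-a_s\in K$, whereas $b_t-a_t\notin K$. Hence
$$\{a_s\}\preccurlyeq^l\{a_t,b_t\}\preccurlyeq^l\{a_t\},\qquad\{a_t\}\not\preccurlyeq^l\{a_t,b_t\}.$$
A strictly monotone function $z$ would give uncountably many disjoint nonempty intervals $\big(z(\{a_t,b_t\}),z(\{a_t\})\big)$. So none exists, even on the sets with one or two points. Replacing each set by its negative gives the same conclusion for $\preccurlyeq^u$.

## 5. Minimal Element Theorems with Set Relations

Let $X$ be a separated uniform space and $k^0\in K\setminus-\operatorname{cl}K$. For $*\in\{l,u\}$ we use the quasi-order on $X\times2^Y$ introduced in [6]:
$$(x_1,V_1)\preccurlyeq^*_{k^0}(x_2,V_2)\iff\forall\lambda\in\Lambda:\ V_1+q_\lambda(x_1,x_2)k^0\preccurlyeq^*V_2 .$$
It implies $V_1\preccurlyeq^*V_2$. For $\mathcal A\subseteq X\times2^Y$, let $\mathcal V(\mathcal A)$ be the projection of $\mathcal A$ to $2^Y$.

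### 5.1. Minimal Element Theorem I

**Theorem 5.1.** *Let $X$ be a separated uniform space, $Y$ a separated topological vector space, $K\subseteq Y$ a convex cone and $k^0\in K\setminus-\operatorname{cl}K$. Let $(x_0,V_0)\in\mathcal A\subseteq X\times2^Y$ with $V_0\neq\emptyset$, and put $\mathcal A_0:=\{(x,V)\in\mathcal A:(x,V)\preccurlyeq^l_{k^0}(x_0,V_0)\}$. Assume*

(M3) *every $\preccurlyeq^l_{k^0}$-decreasing sequence in $\mathcal A_0$ has a lower bound in $\mathcal A_0$,*

*and one of the following conditions:*

(L1) *$Y$ is metrizable, $K$ is closed and short, and each $V\in\mathcal V(\mathcal A_0)$ is sequentially $K$-compact;*

(L2) *$Y$ is metrizable, $K$ has finite-dimensional span, and each $V\in\mathcal V(\mathcal A_0)$ is compact;*

(L3) *$Y$ satisfies (S), $K$ is closed, pointed and short, and each $V\in\mathcal V(\mathcal A_0)$ is compact.*

*Then there is $(\bar x,\bar V)\in\mathcal A$ such that*

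(i) $(\bar x,\bar V)\preccurlyeq^l_{k^0}(x_0,V_0)$;

(ii) *if $(\hat x,\hat V)\in\mathcal A$ and $(\hat x,\hat V)\preccurlyeq^l_{k^0}(\bar x,\bar V)$, then $\hat x=\bar x$ and $\hat V+K=\bar V+K$.*

*In particular, $(\bar x,\bar V)$ is a minimal element of $\mathcal A$. If $K$ is pointed, then also $\operatorname{Min}\hat V=\operatorname{Min}\bar V$ in (ii).*

*Proof.* The members of $\mathcal V(\mathcal A_0)$ are nonempty because $V_0$ is. They are $K$-compact, by Lemma 4.1 in case (L1), and hence $K$-bounded. By Theorem 4.3, 4.4 or 4.5, respectively, $(\mathcal V(\mathcal A_0),\preccurlyeq^l)$ is short.

Apply Theorem 3.1 to $W=\mathcal A_0$ and $\phi(x,V)=V$. It gives an element $(\bar x,\bar V)$ satisfying (i). Any $(\hat x,\hat V)$ as in (ii) belongs to $\mathcal A_0$, so $\hat V+K=\bar V+K$.

Fix $\lambda\in\Lambda$ and put $t:=q_\lambda(\hat x,\bar x)$. Then
$$\bar V\subseteq\hat V+tk^0+K=\bar V+tk^0+K.$$
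Lemma 2.6 gives $-tk^0\in\operatorname{cl}K$, so $t=0$. Since $\lambda$ was arbitrary, $\hat x=\bar x$. Finally, $\operatorname{Min}V=\operatorname{Min}(V+K)$ for every $V$ when $K$ is pointed. □

Under (C⁺), the cone is short and pointed. If $\bar V$ is also compact, a strictly positive functional attains its minimum on $\bar V$, so $\operatorname{Min}\bar V\neq\emptyset$. Thus (ii) contains (1).

The same proof covers the set-valued perturbations considered by Hamel and Zălinescu.

**Corollary 5.2.** *Let $X$ be a set, and let $P:X\times X\to2^K$ satisfy*
$$0\in P(x,x),\qquad P(x,x')+P(x',x'')\subseteq P(x,x'')+K$$
*for all $x,x',x''\in X$, as well as $0\notin\operatorname{cl}(\operatorname{conv}P(x,x')+K)$ for $x\ne x'$. Then Theorem 5.1 remains true when $(x_1,V_1)\preccurlyeq^l_{k^0}(x_2,V_2)$ is replaced throughout by the quasi-order $V_2\subseteq V_1+P(x_1,x_2)+K$.*

*Proof.* The map $\phi(x,V)=V$ is still order preserving, so $\hat V+K=\bar V+K$ as before. Then $\bar V\subseteq\bar V+H+K$ for $H=\operatorname{conv}P(\hat x,\bar x)$, and Lemma 2.6 gives $\hat x=\bar x$. □

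The last assumption on $P$ follows from condition (F3) of [7].

### 5.2. Minimal Element Theorem II

**Theorem 5.3.** *Let $X$ be a separated uniform space, $Y$ a metrizable topological vector space, $K\subseteq Y$ a convex cone and $k^0\in K\setminus-\operatorname{cl}K$. Let $(x_0,V_0)\in\mathcal A\subseteq X\times2^Y$, and put $\mathcal A_0:=\{(x,V)\in\mathcal A:(x,V)\preccurlyeq^u_{k^0}(x_0,V_0)\}$. Assume*

(M3) *every $\preccurlyeq^u_{k^0}$-decreasing sequence in $\mathcal A_0$ has a lower bound in $\mathcal A_0$,*

*and one of the following conditions:*

(U1) *$K$ is closed and short, and each $V\in\mathcal V(\mathcal A_0)$ is nonempty and sequentially $(-K)$-compact;*

(U2) *$K$ has finite-dimensional span, and each $V\in\mathcal V(\mathcal A_0)$ is nonempty and compact.*

*Then there is $(\bar x,\bar V)\in\mathcal A$ such that*

(i) $(\bar x,\bar V)\preccurlyeq^u_{k^0}(x_0,V_0)$;

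(ii) *if $(\hat x,\hat V)\in\mathcal A$ and $(\hat x,\hat V)\preccurlyeq^u_{k^0}(\bar x,\bar V)$, then $\hat x=\bar x$ and $\hat V-K=\bar V-K$.*

*In particular, $(\bar x,\bar V)$ is a minimal element of $\mathcal A$. If $K$ is pointed, then also $\operatorname{Max}\hat V=\operatorname{Max}\bar V$ in (ii).*

*Proof.* The decreasing case of Theorem 4.3 or 4.4, applied to the cone $-K$, shows that $(\mathcal V(\mathcal A_0),\preccurlyeq^u)$ is short. Theorem 3.1 gives (i) and the equality of sets in (ii). For $t=q_\lambda(\hat x,\bar x)$ we then have
$$\hat V\subseteq\bar V-tk^0-K=\hat V-tk^0-K.$$
The set $\hat V$ is nonempty and $(-K)$-bounded, so Lemma 2.6 for $-K$ gives $t=0$. Hence $\hat x=\bar x$. For pointed $K$, use $\operatorname{Max}V=\operatorname{Max}(V-K)$. □

### 5.3. Sharpness of the Assumptions

We say that a class $\mathcal V$ of nonempty subsets of $Y$ has *property* (P$^l$) if (M3) implies conclusions (i) and (ii) of Theorem 5.1 for all $X$, all $k^0\in K\setminus-\operatorname{cl}K$ and all $(x_0,V_0)\in\mathcal A\subseteq X\times\mathcal V$. Property (P$^u$) is defined in the same way from Theorem 5.3.

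**Theorem 5.4.**

(a) *Let $Y$ be metrizable and $K$ closed with $K\neq-K$. The nonempty sequentially $K$-compact sets have (P$^l$) if and only if $K$ is short. The same equivalence holds for the nonempty sequentially $(-K)$-compact sets and (P$^u$).*

(b) *Let $Y$ be a Banach space. The nonempty compact sets have (P$^l$) for every convex cone satisfying (C⁺) if and only if $\dim Y<\infty$. The same holds for (P$^u$).*

(c) *Let $Y^*\ne\{0\}$. The nonempty compact sets have (P$^l$) for every closed convex cone satisfying (C⁺) if and only if $Y$ satisfies (S).*

(d) *There are a locally convex space satisfying (S) and a closed convex cone in it satisfying (C⁺) for which the nonempty compact sets do not have (P$^u$).*

*The counterexamples in (b), (c) and (d) can be chosen to satisfy the boundedness conditions (M1) and (M2) of [6] as well.*

*Proof.* The "if" parts follow from Theorems 5.1 and 5.3 and Lemma 2.3. For the rest, it suffices to find a strictly decreasing $\omega_1$-sequence $(V_\alpha)$ in the class concerned. Indeed, $\mathcal A=\{(x_0,V_\alpha):\alpha<\omega_1\}$ then satisfies (M3) and has no minimal element. Conditions (M1) and (M2) of [6] hold if $\bigcup_\alpha V_\alpha$ is bounded and, for the upper relation, the $V_\alpha$ have a common point.

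(a) If $K$ is not short, take singletons.

(b) Let $\dim Y=\infty$ and $f\in Y^*\setminus\{0\}$. The hyperplane $\{f=1\}$ contains a Hamel basis of $Y$, which is uncountable. So it contains a bounded linearly independent family $(e_\alpha)_{\alpha<\omega_1}$. Let $E$ be the span of this family.

For the lower relation, let $K$ consist of $0$ and all $y\in E$ with $f(y)>0$ whose last nonzero coefficient is negative. This is a convex cone satisfying (C⁺). Put $V_\alpha:=[0,1]e_\alpha$, and let $\alpha<\beta$. For $s\in(0,1]$ we have $se_\alpha-\frac s2e_\beta\in K$, so $V_\alpha\subseteq V_\beta+K$. On the other hand, $e_\beta-se_\alpha\notin K$ for all $s$, so $V_\beta\not\subseteq V_\alpha+K$.

For the upper relation, replace "last" by "first" in the definition of $K$, and put $V_\alpha:=-[0,1]e_\alpha$. For $\alpha<\beta$ and $s\in(0,1]$ we have $se_\beta-\frac s2e_\alpha\in K$, so $V_\beta\subseteq V_\alpha-K$. Since $e_\alpha-se_\beta\notin K$ for all $s$, we have $V_\alpha\not\subseteq V_\beta-K$.

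(c) Write $Y=H\times\mathbb R$ with a closed hyperplane $H$, and let $K=\{0\}\times\mathbb R_+$.

We first check that (S) for $H$ implies (S) for $Y$. Let $(R_\alpha)$ be an increasing $\omega_1$-sequence of compact subsets of $Y$. By (S) for $H$, there is $\alpha_0$ such that, for every compact interval $I$ with rational endpoints, the projection of $R_\alpha\cap(H\times I)$ to $H$ is constant for $\alpha\ge\alpha_0$. If $(h,t)\in R_\alpha$, then $R_{\alpha_0}$ meets $\{h\}\times I$ for every such $I$ containing $t$. As $R_{\alpha_0}$ is closed, it contains $(h,t)$.

So if $Y$ violates (S), then $H$ contains a strictly increasing $\omega_1$-sequence of nonempty compact sets $W_\alpha$. The sets $V_\alpha=W_\alpha\times\{0\}$ are strictly $\preccurlyeq^l$-decreasing. Their union is bounded, because each of its countable subsets lies in a compact set.

(d) We use a special Aronszajn tree, whose existence is a theorem of ZFC [10, Chapter 9]. This is a tree $(T,\le)$ with nonempty countable levels $T_\alpha$, $\alpha<\omega_1$, together with a map $h:T\to\mathbb Q$ such that $s<t$ implies $h(s)<h(t)$.

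Choose numbers $c_q>0$, $q\in\mathbb Q$, with sum $1$, and put
$$\psi(t):=\tfrac12c_{h(t)}+\sum_{q>h(t)}c_q\in[0,1].$$
Choose weights $0<w_t\le\frac12c_{h(t)}$ such that $\{t\in T_\alpha:w_t\ge\varepsilon\}$ is finite for all $\alpha$ and all $\varepsilon>0$. Then
$$s<t\quad\Longrightarrow\quad w_s+w_t\le\psi(s)-\psi(t). \tag{10}$$

Let $Z$ be the space of finitely supported real functions on $T$, with unit vectors $e_t$. Define
$$\|y\|:=\sum_tw_t|y(t)|,\qquad g_p(y):=\sum_{t\le p}y(t)\quad(p\in T).$$
Give $Z$ the locally convex topology generated by this norm and the seminorms $|g_p|$. Then $Y:=Z\times\mathbb R$ has a continuous norm, so it satisfies (S). The cone
$$K:=\{(y,r):\ \|y\|\le r,\ g_p(y)\ge0\text{ for all }p\in T\}$$
is closed and satisfies (C⁺). Put
$$z_t:=(e_t,\psi(t)),\qquad V_\alpha:=(\{0\}\times[0,1])\cup\{z_t:t\in T_\alpha\}.$$

Each $g_p$ is nonzero at no more than one $e_t$ with $t\in T_\alpha$. Hence every neighborhood of $0$ in $Z$ contains all but finitely many of these $e_t$. It follows that every open set containing $\{0\}\times[0,1]$ contains all but finitely many points of $V_\alpha$, so $V_\alpha$ is compact. All $V_\alpha$ contain $0$, and their union is bounded.

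Let $\alpha<\beta$. Each $t\in T_\beta$ has a predecessor $s\in T_\alpha$. We have $g_p(e_s-e_t)\ge0$ for all $p$, so (10) gives $z_s-z_t\in K$. Thus $V_\beta\subseteq V_\alpha-K$. For $s\in T_\alpha$, the functional $(y,r)\mapsto g_s(y)$ is nonpositive on $V_\beta-K$ and equals $1$ at $z_s$. Thus $V_\alpha\not\subseteq V_\beta-K$. □

*Remark 5.5.* Compact sets cannot be replaced by closed bounded sets in any nonseparable normed space. Take $H$ and $K$ as in the proof of (c), and a bounded family $(z_\gamma)_{\gamma<\omega_1}$ in $H\times\{0\}$ whose mutual distances are bounded away from zero. The closed sets $\{z_\gamma:\gamma\le\alpha\}$ are strictly $\preccurlyeq^l$-decreasing, and the closed sets $\{z_\gamma:\gamma\ge\alpha\}$ are strictly $\preccurlyeq^u$-decreasing.

## 6. Ekeland's Principle with Set Relations

Minimality in the set component matters when several sets belong to the same point of $X$. This happens if the objective depends on a second variable that is not perturbed. We then obtain an Ekeland point in the first variable together with an exact minimizer in the second. The limit argument in the proof follows [6, Remark 6.3].

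**Theorem 6.1.** *Let $X$ be a sequentially complete separated uniform space and $\Theta$ a sequentially compact topological space. Let $Y$ be metrizable, $K$ closed and short, and $k^0\in K\setminus-K$. Let $\preccurlyeq$ be $\preccurlyeq^l$ or $\preccurlyeq^u$, and let $F:X\times\Theta\to2^Y$ have nonempty values that are sequentially $K$-compact or sequentially $(-K)$-compact, respectively. Assume:*

(E1) *there is a nonempty bounded set $D\subseteq Y$ with $D\preccurlyeq F(x,\theta)$ for all $(x,\theta)$;*

(E2) *for every $V\subseteq Y$, the set $\{(x,\theta):F(x,\theta)\preccurlyeq V\}$ is sequentially closed.*

*Then for each $(x_0,\theta_0)\in X\times\Theta$ there is $(\bar x,\bar\theta)\in X\times\Theta$ such that*

(i) *$F(\bar x,\bar\theta)+q_\lambda(\bar x,x_0)k^0\preccurlyeq F(x_0,\theta_0)$ for all $\lambda\in\Lambda$;*

(ii) *for all $x\ne\bar x$ and $\theta\in\Theta$ there is $\lambda\in\Lambda$ with $F(x,\theta)+q_\lambda(x,\bar x)k^0\not\preccurlyeq F(\bar x,\bar\theta)$;*

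(iii) *$F(\bar x,\bar\theta)$ is a $\preccurlyeq$-minimal element of $\{F(\bar x,\theta):\theta\in\Theta\}$.*

*Proof.* Put $\mathcal A:=\{(x,F(x,\theta)):x\in X,\ \theta\in\Theta\}$ and $V_0:=F(x_0,\theta_0)$. By Theorems 5.1 and 5.3, it suffices to verify (M3). Let $(x_n,V_n)_{n\ge1}$ be a decreasing sequence in $\mathcal A_0$, with $V_n=F(x_n,\theta_n)$.

Suppose that $(x_n)$ is not Cauchy. Then there are $\lambda$, $\varepsilon>0$ and indices $n_1<m_1<n_2<m_2<\cdots$ with $q_\lambda(x_{m_j},x_{n_j})\ge\varepsilon$. By transitivity and (E1),
$$D+j\varepsilon k^0\preccurlyeq V_{m_j}+j\varepsilon k^0\preccurlyeq V_{n_1}\qquad\text{for all }j.$$
This means $V_{n_1}\subseteq D+j\varepsilon k^0+K$ for the lower relation, and $D\subseteq V_{n_1}-j\varepsilon k^0-K$ for the upper one. In both cases Lemma 2.6 gives $k^0\in-K$, a contradiction.

Hence $x_n$ converges to some $x$, and a subsequence of $(\theta_n)$ converges to some $\theta$. Fix $n$, $\lambda$ and $\varepsilon>0$, and choose $\mu$ as in (3). For all large $m$ we have $q_\mu(x_m,x_n)\ge q_\lambda(x,x_n)-\varepsilon$, and therefore
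$$F(x_m,\theta_m)\preccurlyeq V_n-\big(q_\lambda(x,x_n)-\varepsilon\big)k^0 .$$
By (E2), the same holds with $F(x,\theta)$ on the left. By Lemma 2.5, the set $F(x,\theta)+K$ is closed in the lower case, and $V_n-K$ is closed in the upper case. Letting $\varepsilon\to0$, we obtain $F(x,\theta)+q_\lambda(x,x_n)k^0\preccurlyeq V_n$. Thus $(x,F(x,\theta))$ is a lower bound of the sequence, and it lies in $\mathcal A_0$. □
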